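# A fourth-root law for the vector partition problem under Gaussian perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the vector partition problem, $n$ vectors in $d$-space are split into $p$ parts so that a convex function of the part sums is as large as possible. Fix $d,p\ge2$ and put $m=d(p-1)-1$. Onn and Schulman solve the problem with $O(n^m)$ evaluations of the objective, and ask whether it can be solved faster. We show that noise in the data divides the exponent by four. Let vectors of norm at most one receive independent Gaussian noise of deviation $\sigma\le1$. Let the objective be independent of the noise and presented by an oracle on all $d\times p$ matrices. Then an exactly optimal partition can be found with $n^{m/4}(\sigma^{-1}\log n)^{O(1)}$ expected queries. The expected number of arithmetic operations obeys the same bound for $p\ge5$, and $n$ times this bound for all $p$. For $d\ge3$, every exact algorithm needs $\Omega(n^{m/4})$ expected queries in this model.

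Mathematics Subject Classifications: 52A, 52B, 60D, 68Q, 68U, 90C

Keywords: partition, convex maximization, smoothed analysis, query complexity, polytope, zonotope, cap, cluster

## 1 Introduction

Let $A=\{a_1,\dots,a_n\}\subset\mathbb R^d$. A *partition* is a map $\pi:\{1,\dots,n\}\to\{1,\dots,p\}$, and the columns of the matrix $A^\pi=\sum_i a_i\otimes e_{\pi(i)}$ are the sums of its parts. The *partition problem* asks for a partition maximizing $c(A^\pi)$, where $c$ is a convex function presented by an evaluation oracle. Many clustering, inventory and reliability problems have this form; see Barnes, Hoffman and Rothblum (1992). Throughout, $d,p\ge2$ are fixed and $m:=d(p-1)-1$.

Some optimal matrix is a vertex of the *partition polytope* $\mathcal P^p_A=\operatorname{conv}\{A^\pi\}$, and the theory of the problem has centered on counting these vertices. Hwang, Onn and Rothblum (1999) proved a polynomial bound. Onn and Schulman (2001) lowered it to $O(n^m)$ by means of the signing zonotope, solved the problem by listing the vertices, and asked for a faster method. Aviran and Onn (2002) constructed sets with $\Omega(n^{\lfloor(d-1)/2\rfloor p})$ vertices. An adversary who chooses $c$ after seeing $A$ can hide the optimum at any one vertex, so in the worst case the number of vertices is a real obstacle.

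In this article we show that the obstacle disappears when the data are noisy. We use the smoothed model of Spielman and Teng (2004).

**Smoothed Partition Problem.** An adversary chooses $c$ and vectors $\bar a_1,\dots,\bar a_n$ of norm at most one. The input is $a_i=\bar a_i+\sigma\xi_i$, where $0<\sigma\le1$ is known and the $\xi_i$ are independent standard Gaussian vectors. The oracle for $c$ may be queried at any $d\times p$ matrix. Find a partition that maximizes $c(A^\pi)$ exactly.

Real arithmetic, including square roots, has unit cost. Our upper bound only needs $c$ to be *quasi-convex*, that is, a Borel function into $\mathbb R\cup\{\infty\}$ with convex sublevel sets.

**Theorem 1.1** *For fixed $d,p\ge2$ there is an algorithm that always returns an optimal partition and that, in the smoothed partition problem with any quasi-convex objective, makes*
$$n^{m/4}\,(\sigma^{-1}\log n)^{O(1)}$$
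*queries in expectation. Its expected number of arithmetic operations is at most $n$ times this bound.*

**Theorem 1.2** *Fix $d\ge3$ and $p\ge2$, and let all $\bar a_i=0$. For every exact algorithm, randomized or not, there is a convex objective, independent of the noise, on which it makes $\Omega(n^{m/4})$ queries in expectation.*

So for $d\ge3$ and $\sigma\ge(\log n)^{-O(1)}$, the smoothed query complexity is $n^{(d(p-1)-1)/4}$ up to logarithmic factors.

The closest earlier work is that of Kelner and Nikolova (2007), who obtain smoothed polynomial bounds for low-rank quasi-concave minimization by counting the vertices of a perturbed projection. Smoothed bounds on Pareto sets, such as those of Brunsch and Röglin (2015), likewise count candidates for enumeration. Counting cannot give Theorem 1.1. Already for $p=2$ the perturbed polytope is a generic zonotope, with $\Theta(n^{d-1})$ vertices almost surely.

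Our algorithm examines smaller and smaller caps of the polytope. It approximates each cap to relative accuracy $\varepsilon\approx n^{-1/2}$, at a cost of about $\varepsilon^{-m/2}$ queries, and discards the caps that are provably suboptimal. The main task is to show that few caps survive. The noise does not act as a random translation of the polytope: an empty part receives no noise, and a whole face with many vertices may be optimal with probability one. We attach to each cap a small reweighting of the vectors which preserves one vertex of the cap and contracts the rest of the polytope. Each reweighting barely changes the distribution of the input, and we show that few surviving caps can be carried to the same reweighted instance.

Several ingredients are borrowed. Approximation by nearest points to a net on a sphere is due to Dudley (1974) and Bronshteyn and Ivanov (1975). Our caps are related to the Macbeath hierarchies of Arya, da Fonseca and Mount (2017). Shifting events until they barely overlap is in the spirit of Minty (1962) and of isolation arguments for linear objectives (Beier and Vöcking (2006), Friedlander (2026)). The reweighting is a mean-preserving contraction in the sense of Blackwell (1953).

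Sections 2–4 prove Theorem 1.1, and Section 5 proves Theorem 1.2. Section 6 derives the following consequences in the smoothed model, stated here up to factors $(\sigma^{-1}\log n)^{O(1)}$.

**Corollary 6.1:** For $p\ge5$, an expected $n^{m/4}$ arithmetic operations suffice.

**Corollary 6.2:** A convex function can be maximized over a zonotope with $n$ perturbed generators in $\mathbb R^d$ using an expected $n^{(d-1)/4}$ queries.

**Corollary 6.3:** Weighted $p$-means clustering in $\mathbb R^{d-1}$, with both positions and weights perturbed, is exactly solvable in an expected $n^{m/4+1}$ operations.

Some questions are left open. We do not determine the exponent for $d=2$ or the best dependence on $\sigma$. Our proof uses the noise in the lengths of the vectors, so it does not cover constraints on the sizes of the parts, or unweighted $p$-means.

## 2 Slacks and the Search Procedure

Constants depend only on $d$ and $p$. The symbol $\Lambda$ stands for a quantity bounded by $(\sigma^{-1}\log n)^{O(1)}$, which may change from line to line. We assume that $n$ is large and $\sigma\ge1/n$, since otherwise the algorithm of Onn and Schulman meets our bounds. Put $D=m+1$, $P=\mathcal P^p_A$ and $h_K(u)=\sup_{x\in K}\langle u,x\rangle$. For a matrix $U$ with columns $U_k$, put $f_U(a)=\max_k\langle U_k,a\rangle$, so that $h_P(U)=\sum_i f_U(a_i)$.

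A *block* is a polytope
$$G=\sum_i\operatorname{conv}\{a_i\otimes e_k:k\in T_i\},\qquad \emptyset\ne T_i\subseteq\{1,\dots,p\}.$$
The *partitions of $G$* are those with $\pi(i)\in T_i$ for all $i$. The face of $P$ maximizing $U$ is the block in which $T_i$ is the set of labels attaining $f_U(a_i)$. In particular, each part of a vertex partition is cut out of $A$ by $p-1$ open halfspaces.

We call the matrices $a_i\otimes(e_k-e_l)$ *generators*; they are the generators of the signing zonotope. Those with $k,l\in T_i$ span the linear space $\operatorname{lin}G$ parallel to $G$, of dimension at most $D$. A linear functional can be maximized over a block in $O(n)$ operations.

**Slacks and Caps.** For $u\in\operatorname{lin}G$, the *slack* of $u$ is the affine function
$$s_u(x):=1+h_G(u)-\langle u,x\rangle .$$
The *width* of $u$ is $\|u\|:=\max_G s_u-1$, and its *cap* is $C_u:=\{x\in G:s_u(x)\le2\}$. Vectors $u,v$ are *$\lambda$-similar* if $s_u\le\lambda s_v$ and $s_v\le\lambda s_u$ on $G$. Similarity can be tested with a constant number of linear maximizations.

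*Local coordinates* for $u$ are affine coordinates on $\operatorname{aff}G$ in which $C_u$ contains the unit ball and lies in the concentric ball of radius $\alpha$, a suitable constant. When working in them, $|\cdot|$ denotes their Euclidean norm, for points and functionals alike.

**Lemma 2.1** *Use local coordinates for $u$, and let $v$ be $\lambda$-similar to $u$.*

1. *We have $|v|\le\lambda$, and $|x|\le3\alpha\lambda\,s_v(x)$ for all $x\in G$.*
2. *If $\theta:=3\alpha\lambda|w-v|\le1$, then $|s_w-s_v|\le2\theta s_v$ on $G$.*
3. *A set of vectors that are $\lambda$-similar to $u$, no two of which are $2$-similar, has $O(\lambda^{2D})$ members.*

*Proof.* On the unit ball $1\le s_v\le2\lambda$, so $|v|\le\lambda$. If $x_u$ maximizes $u$ over $G$, then $x_u+(x-x_u)/s_u(x)\in C_u$. Hence $|x|\le3\alpha s_u(x)$, which proves 1.

It follows that $|\langle w-v,x\rangle|\le\theta s_v(x)$ on $G$. As $\theta\le1$, this gives $|h_G(w)-h_G(v)|\le\theta$, and 2 follows. By 1 and 2, the vectors in 3 lie in a ball of radius $\lambda$ and are at least $1/(12\alpha\lambda)$ apart. □

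We use the following facts from Grötschel, Lovász and Schrijver (1988, Chapter 4). Suppose that a convex body has known inscribed and circumscribed balls. Then weak membership, separation and linear optimization oracles for it are polynomially equivalent. Given any of them, one can approximately minimize over the body a convex function presented by its values. One can also sandwich the body between concentric homothetic ellipsoids whose ratio depends only on the dimension. The cost is polynomial in the logarithms of the radii, the Lipschitz constant and the accuracy.

These facts yield local coordinates for any $u$ of width $n^{O(1)}$ with $(\log n)^{O(1)}$ linear maximizations. To see this, choose a basis of $\operatorname{lin}G$ greedily among its generators, each farthest from the span of the previous ones. In this basis $G$ lies between balls of radii $\Omega(1)$ and $O(n)$, centered at the average of its partition matrices. Moreover $C_u$ contains $x_u+(G-x_u)/(1+\|u\|)$.

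Let $R=n^C$, with a constant $C\ge1$ chosen in Section 4, and set
$$\varepsilon=\sigma n^{-1/2}(\log n)^{-d-4},\qquad J=\lceil(5D+9)\log_2R\rceil,\qquad \rho=192\alpha+2 .$$
Let $\eta$ be a sufficiently small constant multiple of $\sqrt\varepsilon$.

**Procedure Search$(G)$.** If $G$ is a point, query it and return a partition of $G$. Otherwise put $L_0=\{0\}$ and perform the following round for $j=1,\dots,J$, starting with $L_j$ empty.

1. For each $u\in L_{j-1}$ compute local coordinates, and take an $\eta$-net $Z_u$ of size $O(\eta^{-m})$ on the sphere of radius $\rho$. For each $z\in Z_u$ compute
$$\operatorname{dist}(z,G)=\max_{|w|\le1}\big(\langle w,z\rangle-h_G(w)\big)$$
to within $\eta^2$, accessing $G$ only through values of $h_G$. Each value comes with a maximizing vertex. Query $c$ at all these vertices.
2. Let $\beta_j$ be the largest value found at a vertex so far in this call. Put $K_j=\{x\in\operatorname{aff}G:c(x)\le\beta_j\}$.
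3. For each $u\in L_{j-1}$ and $z\in Z_u$, compute a point $y$ within $\eta^2$ of the point of $\overline{K_j}$ nearest to $z$, in local coordinates for $u$. If $|z-y|\ge1$, let $u'$ be the positive multiple of the functional $z-y$ that has width $2^j$. Call $u'$ a *candidate* if it is $128$-similar to $u$ and $\langle u',y\rangle\le h_G(u')+\varepsilon$. Append each candidate to $L_j$ unless it is $16$-similar to a vector already there.

After round $J$, form a block $F(u)$ for each $u\in L_J$ as follows. Let $\pi$ maximize $u$ over $G$. The *loss* of a label $k\in T_i$ is the value of $u$ on the generator $a_i\otimes(e_{\pi(i)}-e_k)$. Let $V_r$ be the span of those of these generators whose loss is at most $R^{5r}$. Take the first $r\in\{1,\dots,D+1\}$ with $V_r=V_{r+1}$, and let $F(u)$ retain the labels of loss at most $R^{5r+5}$.

Finally, call Search on each distinct block $F(u)$, and return the best partition found.

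**Proposition 2.2** *After round $j\ge1$ the following hold.*

*(a) $h_{K_j}(v)\ge h_G(v)-\varepsilon2^{-j}\|v\|$ for all $v\in\operatorname{lin}G$.*

*(b) If $\|v\|=2^j$ and $h_{K_j}(v)\le h_G(v)$, then $v$ is $32$-similar to a member of $L_j$.*

*(c) Every member of $L_j$ is $2$-similar to a vector $\tilde u$ with $h_{K_j}(\tilde u)\le h_G(\tilde u)+2\varepsilon$.*

*Proof.* We use induction on $j$. With $K_0=\emptyset$, statement (b) holds for $j=0$, since vectors of width one are $2$-similar to $0$.

Fix $u\in L_{j-1}$ and its local coordinates. Let $Q\subseteq K_j$ be the convex hull of the vertices obtained for $u$ in Step 1. The distance computations would run identically with $Q$ in place of $G$. Hence $\operatorname{dist}(z,Q)\le\operatorname{dist}(z,G)+2\eta^2$ for $z\in Z_u$. We claim that
$$\operatorname{dist}(x,Q)\le3\eta^2\qquad\text{for all }x\in G\text{ with }|x|\le\rho-2. \tag{1}$$
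Let $q\ne x$ be the point of $Q$ nearest to $x$, and put $e=(x-q)/|x-q|$. Choose $\tau\ge2$ with $|x+\tau e|=\rho$, and $z\in Z_u$ within $\eta$ of $x+\tau e$. Then
$$\operatorname{dist}(z,Q)\ge\langle e,z-x\rangle+|x-q|,\qquad \operatorname{dist}(z,G)\le|z-x|\le\langle e,z-x\rangle+\eta^2,$$
which proves (1). In particular $K_j$ contains the ball of radius $1/2$. So Step 3 can be carried out with the oracle for $c$ as a membership oracle, within the ball of radius $2\rho$.

Let $\|v\|=2^j$. If $h_{K_{j-1}}(v)>h_G(v)$, then (a) holds for $v$ and (b) is vacuous, because $K_{j-1}\subseteq K_j$. Otherwise induction, applied to $v/2$, shows that $v$ is $64$-similar to some $u\in L_{j-1}$. In its coordinates $|v|\le64$, and a maximizer $x$ of $v$ has $|x|\le\rho-2$. Thus (1) gives (a) for $v$, and (a) follows in general by homogeneity.

Suppose further that $h_{K_j}(v)\le\langle v,x\rangle$. Let $z^*=x+\tau v/|v|$ lie on the sphere, with $\tau\ge2$, and let $y^*$ be its nearest point in $\overline{K_j}$. By (1),
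$$\tau^2+|x-y^*|^2\le|z^*-y^*|^2\le(\tau+3\eta^2)^2,$$
so $|x-y^*|=O(\eta)$. Take $z\in Z_u$ within $\eta$ of $z^*$. The nearest point map does not increase distances, so the point $y$ computed for $z$ has $|y-x|=O(\eta)$ and $|z-y|\ge1$.

The functional $|v|(z-y)/|z-y|$ is therefore within $O(\eta)$ of $v$. By Lemma 2.1 its width is $(1+O(\eta))2^j$. Hence $|u'-v|=O(\eta)$, and $u'$ is $2$-similar to $v$. Also
$$\langle u',y-x\rangle=\langle v,y-x\rangle+\langle u'-v,y-x\rangle\le O(\eta^2)\le\varepsilon .$$
So $u'$ is a candidate, and (b) follows.

For (c), write a candidate as $u'=\lambda(z-y)$, where $\lambda\le128$ by Lemma 2.1. Let $\tilde y$ be the exact nearest point and put $\tilde u=\lambda(z-\tilde y)$. Then $|\tilde u-u'|=O(\eta^2)$, so $\tilde u$ is $2$-similar to $u'$ and $|h_G(\tilde u)-h_G(u')|=O(\eta^2)$. Finally,
$$h_{K_j}(\tilde u)=\langle\tilde u,\tilde y\rangle\le\langle u',y\rangle+O(\eta^2)\le h_G(\tilde u)+2\varepsilon.\qquad\square$$

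**Proposition 2.3** *If Search$(G)$ terminates, it returns an optimal partition of $G$. Suppose the lists of all its calls have $N\ge1$ members in total. Then it uses at most $\Lambda Nn^{m/4}$ queries, $\Lambda N^2n^{m/4}$ linear maximizations, and $\Lambda N^2(n+n^{m/4})$ other operations.*

*Proof.* Let $x$ be an optimal vertex of $G$, and suppose $c(x)>\beta_J$. The convex set $K=\{y\in\operatorname{aff}G:c(y)<c(x)\}$ contains $K_J$ and misses $x$. So some $v$ of width $2^J$ satisfies $h_K(v)\le\langle v,x\rangle$. Either $x$ maximizes $v$ over $G$, or every maximizer of $v$ lies outside $K$. In both cases some optimal vertex $x'$ maximizes $v$.

By Proposition 2.2(b), $s_u(x')\le32$ for some $u\in L_J$. Since $s_u(x')-1$ is the sum of the losses of the labels of $x'$, we have $x'\in F(u)$. Correctness follows by induction on the recursion.

Each list member has $O(\eta^{-m})\le\Lambda n^{m/4}$ net points. Each net point costs $(\log n)^{O(1)}$ queries, maximizations and other operations, and at most $N$ further similarity tests. Forming or comparing blocks takes $O(n)$ operations. □

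Call $A$ *well conditioned* if, in the standard norm of $\mathbb R^{d\times p}$, all generators have length at most $R$, and $|w|\le R\max_l|\langle w,g_l\rangle|$ whenever $w$ lies in the span of generators $g_1,\dots,g_r$.

**Lemma 2.4** *Let $A$ be well conditioned and let $u\in L_J$. Then $F(u)$ is a proper face of $G$. Moreover, there is $\theta\ge1$ such that $s_u\le\theta$ on $F(u)$, while $s_u(A^\pi)>R\theta$ for every partition $\pi$ of $G$ that is not a partition of $F(u)$.*

*Proof.* The orthogonal projection $w$ of $u$ onto $V_r$ has length at most $R^{5r+1}$. So its absolute value on any generator is at most $R^{5r+2}$. The generators of the retained labels lie in $V_r$. Hence $u-w$ vanishes on them, and their losses are at most $R^{5r+2}$. All other labels have loss above $R^{5r+5}$, so $u-w$ is positive on their generators.

Thus $F(u)$ is the face of $G$ maximizing $u-w$, and $\theta=R^{5r+4}$ has the stated properties. The face is proper because $\max_Gs_u>2^J\ge\theta$. □

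## 3 Pieces and Contractions

This section is deterministic. A *simple polyhedron* is a set defined by at most $2p+2d$ weak or strict linear inequalities.

**Regular Sets.** Let $\Omega=[-\log n,\log n]^d$. A set $B=\{b_1,\dots,b_n\}\subset\Omega$ is *regular* if there is a measure $\mu$ on $\Omega$, of mass at most $n$, with two properties. First, $\Omega$ is tiled by $\Lambda$ cubes, on each of which $\mu$ has a density that varies by a factor of at most $2$. Second, every simple polyhedron $T$ satisfies
$$\big|\,|B\cap T|-\mu(T)\big|\le\tfrac12\mu(T)+\log^2n. \tag{2}$$

Fix a regular set $B$, and call the sets $B\cap T$ *simple*. In this section faces and slacks refer to $\mathcal P^p_B$. For $Y\subseteq B$ write $b_Y=\sum_{b\in Y}b$. The subdivision in the next proof resembles the one behind the cap coverings of a polytope in Bárány and Larman (1988).

**Lemma 3.1** *There is $\Lambda_0=O(\log^{d+1}n)$ with the following property. Every simple set $X$ can be split into at most $\Lambda$ simple sets $Y$, called pieces, so that for every $b\in X$,*
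$$2b-\bar b=\sum_Y\lambda_{b,Y}\,b_Y,\qquad \lambda_{b,Y}\ge0,\qquad \sum_{b\in X}\lambda_{b,Y}\le\Lambda_0. \tag{3}$$
*Here $\bar b$ is the mean of the piece containing $b$.*

*Proof.* Let $X=B\cap T$. Triangulate the intersection of $\overline T$ with each cube of the tiling into $O(1)$ simplices. By (2), at most $\Lambda$ points lie in simplices of dimension below $d$. Make them singleton pieces. A singleton satisfies the equation in (3) with coefficient one on itself.

Consider an open $d$-simplex $\Sigma$ with barycentric coordinates $y_0,\dots,y_d$. Put
$$w(y)=\mu(\Sigma)\prod_{l=0}^dy_l,\qquad \beta=\frac1{10(d+1)},\qquad \gamma=\frac\beta{10}.$$
Divide $\Sigma$ into *cells* by confining each $y_l$ to a half-open interval between consecutive powers of $1+\gamma$. Cells are simple polyhedra. The largest coordinate of $y$ is at least $1/(d+1)$, so the cell containing $y$ has mass $O(w(y))$.

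Call a cell *heavy* if it contains a point $y$ with $w(y)\ge M\log^2n$, where $M$ is a large constant. Only $O(\log^{d+1}n)$ cells contain a point with all $y_l\ge1/n$, and the heavy cells are among them. Each slab $y_l<1/n$ has mass $O(1)$. So (2) shows that only $(\log n)^{O(1)}$ points of $B\cap\Sigma$ lie outside the heavy cells. Make these points singletons, and let the points of $B$ in each heavy cell form one piece.

Fix a heavy cell and such a point $y$ in it, with $y_0$ its largest coordinate. For $s\in\{\pm1\}^d$, the box
$$T_s=\{y':\ \beta\le s_l(y'_l/y_l-1)\le2\beta\ \text{ for }l=1,\dots,d\}$$
lies in $\Sigma$ and has mass at least $\beta^dw(y)/2$. For large $M$ it contains $\Omega(w(y))$ points of $B$. Let $X_s$ be the union of the pieces meeting $T_s$. Each piece lies in one cell, so all points of $X_s$ satisfy $s_l(y'_l/y_l-1)\ge\beta/2$.

For $b$ in the heavy cell, the point $2b-\bar b$ satisfies $|y'_l/y_l-1|\le3\gamma<\beta/2$. Hence each of the $2^d$ open orthants at $2b-\bar b$ contains the mean of some $X_s$, and $2b-\bar b$ is a convex combination of these means. The mean of $X_s$ is $\sum_{Y\subseteq X_s}b_Y/|X_s|$, so we obtain coefficients $\lambda_{b,Y}=O(1/w(y))$.

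The cell has $O(w(y))$ points, so it contributes $O(1)$ to each sum $\sum_b\lambda_{b,Y}$. It contributes only for pieces $Y$ inside $\Sigma$. Summing over the heavy cells of $\Sigma$ proves (3). □

Call a partition *coarse* if $B$ can be split into at most $\Lambda$ simple sets on each of which the partition is constant. For a face $G$ with label sets $T_i$, put $h_i(u)=\max_{k\in T_i}\langle u_k,b_i\rangle$, so that $h_G=\sum_ih_i$.

**Lemma 3.2** *Split $B$ into at most $p^2$ simple sets. There are $\delta\in[-\Lambda_0,\Lambda_0]^n$ and a set $\Phi$ of at most $\Lambda$ coarse partitions with the following property. Let $G$ be a face, and let $\pi$ be a partition of $G$ that is constant on each of the simple sets. Then*
$$\sum_i\delta_i\,b_i\otimes e_{\pi(i)}=0, \tag{4}$$
*and for every $u\in\operatorname{lin}G$ there is a partition $\phi\in\Phi$ of $G$ with*
$$s_u(B^\phi)\ \le\ 1-\sum_i\delta_ih_i(u)\ \le\ \Lambda_0\,s_u(B^\pi). \tag{5}$$

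*Proof.* Apply Lemma 3.1 to each simple set $X$. For $b_i$ in the piece $Y$, put $\delta_i=1-\sum_b\lambda_{b,Y}$. Summing (3) over $X$ gives $\sum_{b_i\in X}\delta_ib_i=0$, which proves (4). By (4),
$$\sum_i\delta_ih_i(u)=\sum_i\delta_i\big(h_i(u)-\langle u_{\pi(i)},b_i\rangle\big).$$
The terms in parentheses are nonnegative and sum to $s_u(B^\pi)-1$. This gives the right inequality of (5).

Let $\Phi$ contain one partition, constant on pieces, for each vertex of the partition polytope of the piece sums $b_Y$. By Onn and Schulman (2001, Corollary 3.1), the partition polytope of $q$ vectors has $O(q^m)$ vertices; zero or repeated vectors do not increase this number. So $|\Phi|\le\Lambda$.

The function $f_U$ is convex and positively homogeneous, so (3) gives
$$\sum_i(1-\delta_i)f_U(b_i)\ \ge\ \sum_bf_U(2b-\bar b)\ \ge\ \sum_b\big(2f_U(b)-f_U(\bar b)\big).$$
Also $\sum_bf_U(\bar b)=\sum_Yf_U(b_Y)=\max_{\phi\in\Phi}\langle U,B^\phi\rangle$. Therefore
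$$-\sum_i\delta_if_U(b_i)\ \ge\ \min_{\phi\in\Phi}\Big(\sum_if_U(b_i)-\langle U,B^\phi\rangle\Big). \tag{6}$$

Let $G$ be the face maximizing $U^0$, and take $U=MU^0+u$. For large $M$ we have $f_U(b_i)=M\langle U^0_{\pi(i)},b_i\rangle+h_i(u)$. By (4), the left side of (6) is then $-\sum_i\delta_ih_i(u)$, whatever $M$ is. The term of $\phi$ on the right equals $s_u(B^\phi)-1$ if $\phi$ is a partition of $G$, and tends to infinity with $M$ otherwise. The left inequality of (5) follows. □

For each face $G$ of positive dimension, fix a maximal set $\mathcal N_G\subset\operatorname{lin}G$ of vectors of width at most $2^{J+1}$, no two of which are $2$-similar. Lemma 2.1 with $u=0$ gives $|\mathcal N_G|=n^{O(1)}$.

**Lemma 3.3** *Let $\phi$ be a coarse partition and put $x=B^\phi$. Then $x$ lies in at most $\Lambda$ faces. For each such face $G$ of positive dimension, at most $\Lambda$ vectors $u\in\mathcal N_G$ satisfy $s_u(x)=O(\Lambda_0)$.*

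*Proof.* Apply Lemma 3.1 to each of the $\Lambda$ simple sets on which $\phi$ is constant. Let $Q$ be the partition polytope of all the resulting piece sums. It has at most $\Lambda$ vertices, and $x\in Q\subseteq\mathcal P^p_B$.

Since $b=\frac12\bar b+\frac12(2b-\bar b)$, we can write $b=\sum_Y\kappa_{b,Y}b_Y$ with $\kappa_{b,Y}\ge0$ and $\sum_b\kappa_{b,Y}\le\Lambda_0$. Only pieces with $\phi(Y)=\phi(b)$ occur. So every partition $\psi$ satisfies
$$B^\psi-x=\sum_Y\sum_b\kappa_{b,Y}\,b_Y\otimes(e_{\psi(b)}-e_{\phi(Y)})\ \in\ \Lambda_0(Q-x).$$
Hence
$$Q-x\ \subseteq\ \mathcal P^p_B-x\ \subseteq\ \Lambda_0(Q-x). \tag{7}$$
The two polytopes thus have the same tangent cone at $x$. A face containing $x$ is determined by its linear space, which is spanned by at most $D$ vectors $y-x$ with $y$ a vertex of $Q$. This proves the first statement.

Now let $u\in\mathcal N_G$ have $s_u(x)=O(\Lambda_0)$. For each vertex $y$ of $Q\cap G$, which is a face of $Q$, choose a power of two $\theta_y$ with $\frac12<\theta_ys_u(y)\le1$. By (7), the vectors $\theta_y(y-x)$ span $\operatorname{lin}G$. Choose among them a basis of largest determinant, and let $|\cdot|_u$ be the maximum norm in this basis. By Cramer's rule, $|y-x|_u\le1/\theta_y\le2s_u(y)$ for every such vertex $y$.

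On each basis vector $u$ has absolute value $O(\Lambda_0)$. So $s_u(q)\le\Lambda(1+|q-x|_u)$ for all $q\in G$. Conversely, by (7) the point $q'=x+(q-x)/\Lambda_0$ is a convex combination of the vertices $y$. Hence
$$|q-x|_u=\Lambda_0|q'-x|_u\le2\Lambda_0s_u(q')\le2\Lambda_0\big(s_u(x)+s_u(q)\big)\le\Lambda s_u(q).$$

So vectors $u$ that produce the same norm are $\Lambda$-similar, and by Lemma 2.1 at most $\Lambda$ members of $\mathcal N_G$ produce any one norm. There are at most $\Lambda$ norms, because there are $\Lambda$ vertices $y$ and each $\theta_y$ has $O(\log n)$ possible values. □

## 4 Perturbations and Collisions

We first isolate a part of the noise that changes only the lengths of the vectors. For $t\in I:=[\frac12,\frac32]^n$, write $A(t)=\{t_1b_1,\dots,t_nb_n\}$.

**Lemma 4.1** *The perturbed input can be written as $A(t)$, with $B$ and $t\in I$ random, so that for a suitable $R=n^C$ the set $B$ has the following properties with probability at least $1-n^{-m-3}$.*

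1. *$B$ is regular.*
2. *$A(t)$ is well conditioned for every $t\in I$.*
3. *The conditional law of $t$ given $B$ is at most $2\Gamma$, where $\Gamma$ is a Gaussian measure on $\mathbb R^n$ such that all measurable $E$ and all $\delta\in[-\Lambda_0,\Lambda_0]^n$ satisfy*
$$\Gamma(E)\le e^2\,\Gamma(E+\varepsilon\delta)+e^{-(\log^2n)/2}. \tag{8}$$

*Proof.* Independently of $A$, draw independent $t_i\in[\frac12,\frac32]$ with density proportional to $t^{-d}\exp(-(t-1)^2\log^2n)$. Put $b_i=a_i/t_i$. The joint density of $(b_i,t_i)$ is proportional to
$$\exp\Big(-(t-1)^2\log^2n-\frac{|tb-\bar a_i|^2}{2\sigma^2}\Big). \tag{9}$$
With probability $1-n^{-\omega(1)}$, all $|b_i|\le\log n$.

Let $\mu$ be the sum of the laws of the $b_i$, restricted to $\Omega$. By (9), the logarithm of its density is $O(\sigma^{-2}\log n)$-Lipschitz, which gives the tiling. The density is at most $n^{O(1)}$. So, by rounding coefficients, every simple polyhedron can be sandwiched within $\Omega$ between two members of a fixed family of size $n^{O(1)}$ whose masses differ by at most one. Chernoff's inequality and a union bound give (2) with probability $1-n^{-\omega(1)}$.

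Consider the minors of the matrix whose columns are the generators of $A$. There are $n^{O(1)}$ of them, and each is one of finitely many fixed polynomials in the coordinates of $O(1)$ of the $a_i$. These coordinates have joint density at most $n^{O(1)}$. Within a cube of side $O(\log n)$, a fixed nonzero polynomial has absolute value below $\tau$ only on a set of volume $\tau^{\Omega(1)}(\log n)^{O(1)}$. So with probability at least $1-n^{-m-4}$, all nonzero minors are at least $n^{-O(1)}$ in absolute value. Changing $t$ within $I$ changes each minor by a bounded factor. Property 2 now follows from Cramer's rule when $C$ is large.

By (9), given $B$ the $t_i$ are independent Gaussians truncated to $[\frac12,\frac32]$. Before truncation, their inverse variances are $2\log^2n+|b_i|^2/\sigma^2$, which is at most $3\sigma^{-2}\log^2n$. If the mean of one of them differs from $1$ by more than $0.2$, then $|t_i-1|>0.1$ with conditional probability at least $1/2$. But the latter event has unconditional probability $n^{-\omega(1)}$. So with probability $1-n^{-\omega(1)}$ all the means lie in $[0.8,1.2]$. The untruncated product measure $\Gamma$ then has $\Gamma(I)\ge1/2$.

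Under $\Gamma$, the logarithm of the ratio of the densities at $t$ and at $t+\varepsilon\delta$ is a normal variable whose mean is half its variance. The variance is at most
$$3\sigma^{-2}\log^2n\cdot n\varepsilon^2\Lambda_0^2\le(\log n)^{-2}.$$
So this variable exceeds $2$ with probability at most $e^{-(\log^2n)/2}$, which gives (8). □

Fix $B$ with these three properties. The polytopes $\mathcal P^p_{A(t)}$ all have the same normal fan. We identify their faces by label sets, and write $G(t)$ for the realization of $G$ at $t$. The space $\operatorname{lin}G$ does not depend on $t$, and
$$h_{G(t)}(u)=\sum_it_ih_i(u). \tag{10}$$
At each partition of $G$, the slack in $G(t)$ is between $\frac12$ and $\frac32$ times the slack in $G(\mathbf 1)$. So passing between $G(t)$ and $G(\mathbf 1)$ changes similarity factors by a factor of at most $3$. Widths at any two points of $I$ also differ by a factor of at most $3$. Below, $s_u$ denotes the slack in $G(\mathbf 1)$.

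By Lemma 2.4, Search$(P)$ on input $A(t)$ visits only faces, and terminates. Let $N(t)$ be the total number of its list members.

**Theorem 4.2** *For every quasi-convex $c$ and every $B$ as above, $\mathbb E\,[N(t)^2\mid B]\le\Lambda$.*

*Proof.* A *record* consists of a chain of faces $P=G_0\supset\dots\supset G_r$ of positive dimension, an index $0\le j\le J$, and a vector $\hat u\in\mathcal N_{G_r}$. The record *occurs* at $t\in I$ if two conditions hold in the run on $A(t)$:

- each face of the chain calls the next;
- some member of the list $L_j$ of $G_r$ is $2$-similar to $\hat u$ on $G_r(\mathbf 1)$.

Every list member gives rise to an occurring record, by maximality of $\mathcal N_{G_r}$. Two members of a list cannot give the same record, as they would be $12$-similar on $G_r(t)$. So $N(t)$ is at most the number of records occurring at $t$. There are $n^{O(1)}$ records in all.

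For each record fix an *anchor*: a vertex partition of $G_r$ that maximizes $\hat u$. It is a partition of every face in the chain. For an ordered pair $\nu$ of records, the common refinement of the two anchors splits $B$ into at most $p^2$ simple sets. Let $\delta^\nu$ and $\Phi^\nu$ be supplied by Lemma 3.2 for this splitting; they do not depend on $t$. Let $E_\nu\subseteq I$ be the set where both records occur. We will prove that
$$\text{each }z\in\mathbb R^n\text{ lies in at most }\Lambda\text{ of the sets }E_\nu+\varepsilon\delta^\nu. \tag{11}$$
This suffices, since (8) then gives
$$\mathbb E\,[N^2\mid B]\le2\sum_\nu\Gamma(E_\nu)\le2e^2\sum_\nu\Gamma(E_\nu+\varepsilon\delta^\nu)+o(1)\le\Lambda .$$

Fix $z$, and let $\mathcal V$ be the set of pairs $\nu$ with $t^\nu:=z-\varepsilon\delta^\nu\in E_\nu$. It is enough to show that at most $\Lambda$ records appear in the pairs of $\mathcal V$.

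Fix an initial chain $G_0,\dots,G_l=G$ and a round $j\ge1$. Consider the pairs in $\mathcal V$ that contain a record beginning with this chain. For each of them, the run on $A(t^\nu)$ calls $G$ and produces a value $\beta_j$ in that call. Let $\nu'$ be a pair for which this value is smallest.

Take any of these pairs $\nu$, let $\pi$ be the anchor of its record beginning with the chain, and let $u$ be any member of the list $L_j$ of $G$ at $t^\nu$. We claim that
$$s_u(B^\phi)=O(\Lambda_0)\,s_u(B^\pi)\qquad\text{for some partition }\phi\in\Phi^{\nu'}\text{ of }G. \tag{12}$$

Write $t,\delta,K_j$ for the objects belonging to $\nu$, and $t',\delta',K'_j$ for those belonging to $\nu'$. By (4), the affine hull of $G(t)$ is
$$\sum_iz_i\,b_i\otimes e_{\pi(i)}+\operatorname{lin}G .$$
This affine space is the same for all partitions $\pi$ of $G$. So $G(t)$ and $G(t')$ have the same affine hull, and the choice of $\nu'$ gives $K'_j\subseteq K_j$.

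Let $\tilde u$ be supplied for $u$ by Proposition 2.2(c). Its width on $G(t')$ is at most $12\cdot2^j$. Applying Proposition 2.2(a) at $t'$, we get
$$h_{G(t')}(\tilde u)\le h_{K'_j}(\tilde u)+12\varepsilon\le h_{K_j}(\tilde u)+12\varepsilon\le h_{G(t)}(\tilde u)+14\varepsilon .$$
Since $t'-t=\varepsilon(\delta-\delta')$, equation (10) turns this into
$$1-\sum_i\delta'_ih_i(\tilde u)\ \le\ 14+\Big(1-\sum_i\delta_ih_i(\tilde u)\Big).$$
Now use the left inequality of (5) for $\nu'$ and the right one for $\nu$. We obtain a partition $\phi\in\Phi^{\nu'}$ of $G$ with $s_{\tilde u}(B^\phi)\le15\Lambda_0s_{\tilde u}(B^\pi)$. As $u$ and $\tilde u$ are $6$-similar on $G(\mathbf 1)$, this proves (12).

We can now count the ways in which a record in $\mathcal V$ can continue from the fixed chain.

*The chain continues with a face $F$.* Then $F=F(u)$ for some $u\in L_J$, and $\pi$ is a partition of $F$. Apply (12) with $j=J$. In $G(t)$, the slack of $u$ at $\phi$ is $O(\Lambda_0)\theta<R\theta$, with $\theta$ as in Lemma 2.4. So $\phi$ is a partition of $F$. The set $\Phi^{\nu'}$ does not depend on $\nu$, so Lemma 3.3 leaves at most $\Lambda$ choices for $F$.

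*The chain ends, with index $j$ and vector $\hat u$.* If $j=0$, then $\hat u$ is $2$-similar to $0$, which leaves $O(1)$ choices. If $j\ge1$, take $u\in L_j$ that is $2$-similar to $\hat u$ on $G(\mathbf 1)$. Since $s_{\hat u}(B^\pi)=1$, (12) gives $s_{\hat u}(B^\phi)=O(\Lambda_0)$ for some partition $\phi\in\Phi^{\nu'}$ of $G$. Lemma 3.3 leaves at most $\Lambda$ choices of $\hat u$ for each $j$.

Chains have at most $D$ faces, and $J=O(\log n)$. So at most $\Lambda$ records appear, and (11) holds. □

*Proof of Theorem 1.1.* Run Search$(P)$. If it has not stopped after $n^{m+3}$ steps, run the algorithm of Onn and Schulman instead. That algorithm needs $O(n^m)$ queries and fewer steps than were already spent. By Proposition 2.3, the output is always optimal.

Suppose $B$ has the properties of Lemma 4.1. By Theorem 4.2 and Proposition 2.3, Search makes at most $\Lambda n^{m/4}$ queries and $\Lambda n^{m/4+1}$ operations in expectation. The switch at most doubles the number of operations. By Markov's inequality it has probability at most $\Lambda n^{m/4+1}/n^{m+3}$, so its expected number of queries is within the bound.

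The remaining sets $B$ have probability at most $n^{-m-3}$, and contribute $O(1)$ to both expectations. □

## 5 Hidden Caps

For the lower bound we hide the optimum in one of many disjoint caps of the expected polytope. Let $W$ be the $D$-dimensional space of matrices whose columns sum to zero. On $W$, the function $h(U)=\mathbb E f_U(\xi_1)$ is the support function of a convex body $\mathcal K\subset W$ with $0$ in its interior.

**Lemma 5.1** *Let $d\ge3$. There are $\kappa>0$ and a nonempty relatively open subset of $\{U\in W:h(U)=1\}$ in which any two matrices satisfy*
$$h(U+U')\le2-\kappa|U-U'|^2 .$$

*Proof.* Choose $U^0\in W$ with $h(U^0)=1$ whose columns are the vertices of a segment if $p=2$, of a triangle if $p=3$, and of a simplicial $3$-polytope if $p\ge4$. For each edge $kl$, choose a vector $a$ for which $\langle U^0_r,a\rangle$ is largest exactly at $r=k,l$. For $U,U'$ near $U^0$, only these two labels can attain $f_U$, $f_{U'}$ or $f_{U+U'}$ on a fixed small ball around $a$.

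Put $\ell=\langle U_k-U_l,\cdot\rangle$ and $\ell'=\langle U'_k-U'_l,\cdot\rangle$, and let $\theta_{kl}$ be the angle between them. The function $f_U+f_{U'}-f_{U+U'}$ is nonnegative everywhere. On the ball it equals $\min(|\ell|,|\ell'|)$ wherever $\ell$ and $\ell'$ have opposite signs.

The hyperplane $\ell+\ell'=0$ passes near the center of the ball, and the restriction of $\ell$ to it has norm $\Omega(\theta_{kl})$. So $|\ell|=|\ell'|=\Omega(\theta_{kl})$ on a fixed fraction of its section of the ball. This bound and the opposite signs persist to distance $\Omega(\theta_{kl})$ from the hyperplane. Integrating gives
$$2-h(U+U')=\Omega(\theta_{kl}^2)\qquad\text{for every edge }kl.$$

The edge directions of a nondegenerate triangle determine it up to scaling and translation, with locally Lipschitz dependence. Passing from facet to facet across shared edges gives the same statement for our configuration; for a segment it is immediate. The zero column sum fixes the translation, and $h=1$ fixes the scale. Hence $|U-U'|=O(\max\theta_{kl})$. □

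*Proof of Theorem 1.2.* Project matrices orthogonally onto $W$ and divide by $\sigma n$. All our objectives will factor through this map. It sends $P$ to a polytope $P'$ with support function $\frac1n\sum_if_U(\xi_i)$.

We have $|f_U(\xi)-f_{U'}(\xi)|\le|\xi|\,|U-U'|$. The maximal inequality for finite-dimensional Lipschitz families (van der Vaart (1998), Example 19.7 and Corollary 19.35) therefore gives
$$\mathbb E\sup_{|U|\le1}|h_{P'}(U)-h(U)|=O(n^{-1/2}).$$
So for some $\lambda=\Theta(n^{-1/2})$, with probability at least $1/2$,
$$(1-\lambda)\mathcal K\subseteq P'\subseteq(1+\lambda)\mathcal K. \tag{13}$$

By Lemma 5.1 there are $q=\Omega(\lambda^{-m/2})=\Omega(n^{m/4})$ matrices $U^1,\dots,U^q$ with $h(U^i)=1$ and $h(U^i+U^j)<2-8\lambda$ for $i\ne j$. Let $c_0$ be the gauge of $\mathcal K$, and define the convex functions
$$c_i(x)=\max\{c_0(x),\,(1+4\lambda)\langle U^i,x\rangle\},\qquad i=1,\dots,q.$$

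The sets $H_i=\{c_i>c_0\}$ are disjoint, since a common point of $H_i$ and $H_j$ would give $h(U^i+U^j)>2/(1+4\lambda)>2-8\lambda$. Under (13), the maximum of $c_i$ on $P'$ is at least $(1+4\lambda)(1-\lambda)>1+\lambda$. So every maximizer lies in $H_i$.

Fix an input satisfying (13) and the random choices of the algorithm, and count its output as a last query. Its run on $c_i$ agrees with its run on $c_0$ until the first query in $H_i$, and correctness forces such a query. By disjointness, these first queries occur at $q$ distinct times in the run on $c_0$. So the number of actual queries, averaged over $i$, is at least $(q-1)/2$. Taking expectations, some fixed $c_i$ requires at least $(q-1)/4$ expected queries. □

## 6 Consequences

The factor $n$ between queries and operations in Theorem 1.1 comes from linear maximization. For five or more parts it can be removed, and then Theorem 1.2 shows that for $d\ge3$ the exponent of the running time is optimal too.

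**Corollary 6.1** *For fixed $d\ge2$ and $p\ge5$, the smoothed partition problem is exactly solvable with an expected $n^{m/4}(\sigma^{-1}\log n)^{O(1)}$ queries and arithmetic operations.*

*Proof.* Whenever a block $F(u)$ is formed, check in $O(n)$ operations that it is the proper face maximizing the functional $u-w$ from the proof of Lemma 2.4. If not, switch to the algorithm of Onn and Schulman. This never happens for well conditioned inputs.

Every linear maximization is now a lexicographic maximization over $P$ of $O(1)$ functionals. Break the remaining ties by label. Then each part is cut out of $A$ by a union of $O(1)$ polyhedral cones of bounded complexity.

Project the points centrally onto two opposite affine hyperplanes, giving the image of $a_i$ the weight $a_i$. For any fixed $\tau>0$, simplex range searching in $\mathbb R^{d-1}$ returns weighted sums in polylogarithmic time after $O(n^{d-1+\tau})$ preprocessing (Chazelle, Sharir and Welzl (1992)). So each maximization takes polylogarithmic time. Since $m/4\ge d-\frac14$, the preprocessing and the other terms in Proposition 2.3 are within the bound. □

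**Corollary 6.2** *Fix $d\ge2$. Let $a_1,\dots,a_n$ be perturbed as above, and let $c$ be an oracle-presented convex function on $\mathbb R^d$, independent of the noise. Then $c(\sum_ix_ia_i)$ can be maximized exactly over $x\in[0,1]^n$ with an expected $n^{(d-1)/4}(\sigma^{-1}\log n)^{O(1)}$ queries, and at most $n$ times as many operations.*

*Proof.* The maximum is attained on $\{0,1\}^n$. Apply Theorem 1.1 with $p=2$ and an objective that depends only on the first column. □

This includes convex quadratic zero-one maximization of fixed rank, for which Allemand, Fukuda, Liebling and Steiner (2001) enumerate $O(n^{d-1})$ vertices.

The last corollary concerns clustering. A point $y_i\in\mathbb R^{d-1}$ of weight $w_i>0$ is encoded as $a_i=w_i(y_i,1)$, so perturbing $a_i$ perturbs both the position and the weight. For comparison, the worst-case algorithm of Inaba, Katoh and Imai (1994) for $p$-means in $\mathbb R^{d-1}$ takes $O(n^{(d-1)p+1})$ operations.

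**Corollary 6.3** *Fix $d,p\ge2$, and let the vectors $a_i=w_i(y_i,1)$ be perturbed as above. There is an algorithm using an expected $n^{m/4+1}(\sigma^{-1}\log n)^{O(1)}$ operations that returns an optimal weighted $p$-means clustering of the perturbed data whenever the perturbed weights are positive.*

*Proof.* If the columns of $A^\pi$ are $(x_k,\omega_k)$, the cost of the clustering $\pi$ is
$$\sum_iw_i|y_i|^2-\sum_k|x_k|^2/\omega_k .$$
Extend $|x|^2/\omega$ by $0$ at the origin and by $\infty$ at all other points with $\omega\le0$. The extension is convex and can be evaluated in $O(1)$ operations, so Theorem 1.1 applies. □
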